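# THE FASTEST RATES OF THE SHIFT METHOD FOR SIMULATIONS DEPENDING ON A STOPPING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By a theorem of Halász, some events have an almost bounded remainder in Birkhoff's theorem for the shift on $[0,1]^{\mathbb N}$. We determine how small the remainder can be for an event of fixed probability $\rho\in(0,1)$ which is decided at a stopping time $T$.

If $\mathbb ET<\infty$, the asymptotic variance is positive, and its infimum under the constraint $\mathbb ET\le m$ is $e^{-\Theta(m)}$. Under the constraint $\mathbb P(T>n)\le c/n$, the best order of the maximal remainder up to time $N$ is $\sqrt N$ for small $c$ and $\log N$ for $c\ge100$. The best order is also found for all regular heavier tails. For a uniform point of a cube simulated with $\mathbb P(T>n)=O(n^{-\alpha})$, the best mean discrepancy of $N$ shifted samples, before division by $N$, is $N^{\min(\alpha,1/2)+o(1)}$.

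The same arguments show that no hyperuniform $\{0,1\}$-valued field on $\mathbb Z^d$ with density in $(0,1)$ is a finitary factor of an i.i.d. field with finite expected coding volume.

## 1 INTRODUCTION.

Let $U_1,U_2,\dots$ be the coordinates of $[0,1]^{\mathbb N}$ under Lebesgue measure $\mathbb P$. Let $\theta$ be the shift and $\mathcal F_n=\sigma(U_1,\dots,U_n)$. The shift method estimates $\mathbb EF$ by an ergodic average, with error $S_N(F)/N$, where
$$S_N(F)=\sum_{n=0}^{N-1}(F\circ\theta^n-\mathbb EF).$$
A functional evaluated by a program is $\mathcal F_T$-measurable for an almost surely finite stopping time $T\ge1$, the number of calls to the generator.

Ben Alaya [2] places his study of these functionals between two extremes (see Krengel [14]). For general $F$ the convergence may be arbitrarily slow. In the opposite direction, Halász [12] showed that for any $c_N\ge2$ increasing to infinity, some event $A$ of probability $\frac12$ satisfies $|S_N(1_A)|\le c_N$ for all $N$.

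The results of [2] exclude the first extreme. If $F\in L^2$ and $T$ has a moment of order $p>2$, then $S_N=o(\sqrt N\log^{3/2+\varepsilon}N)$ almost surely, and a central limit theorem holds when the asymptotic variance is positive. Later work treats the iterated logarithm and mixing inputs [3], and limit theorems and concentration for random fields [6, 7].

It is the second extreme that would make the shift converge faster than Monte Carlo. Bouleau [5] observed that this does happen for special functionals; $U_1-U_2$ is an example. For a nontrivial event the remainder cannot stay bounded ([12], see also [1]), but this obstruction gives no rate. Since one law can be simulated by many programs, we ask: *how fast does the shift method converge for the best program whose stopping time has a given tail?* We know of no earlier answer.

We write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and
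$$\sigma^2(F)=\liminf_{N\to\infty}\frac1N\mathbb ES_N(F)^2,\qquad M_N(F)=\Big\|\max_{n\le N}|S_n(F)|\Big\|_2 .$$
By [2, Proposition 2], $\sigma^2$ equals the usual covariance series whenever that series converges.

Consider events $A\in\mathcal F_T$ of a given probability $\rho\in(0,1)$. Theorem 1 shows that an integrable stopping time never improves the Monte Carlo rate, although it can improve the constant exponentially:
$$c\,\langle\rho\rangle e^{-Cm}\le\inf_{\mathbb ET\le m}\sigma^2(1_A)\le2^{-(m-1)/4},\qquad m\ge1. \tag{1}$$
Just beyond integrability the rate jumps. Theorems 1 and 2 give in particular the following orders, where $c_0>0$ is an absolute constant and $\log^*$ counts iterations of the logarithm.

TABLE 1.

| Bound on $\mathbb P(T>n)$ | Best order of $M_N(1_A)$ |
|---|---|
| $c/n$, with $c<c_0$ | $\sqrt N$ |
| $c/n$, with $c\ge100$ | $\log N$ |
| $100\,n^{-\alpha}$, with $0<\alpha<1$ | $\log\log N$ |
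| $100/\log(en)$ | $\log^*N$ |

If one sampler of the uniform law on a cube must serve all boxes at once, the threshold moves from $\mathbb ET$ to $\mathbb E\sqrt T$ and the exponent varies continuously. For tails $O(n^{-\alpha})$ with $\alpha<\frac12$, the best mean discrepancy is $N^\alpha$ up to logarithms (Theorem 3).

Section 2 describes the samplers that reach these rates. Section 3 proves a general lower bound and the three theorems. Section 4 applies the lower bound to finitary codings of random fields.

## 2 ALGORITHMIC ASPECT OF THE METHOD.

Both samplers are machines with registers. Each $U_t$, split if necessary into several independent variables, is read as an instruction. The instructions are executed in the order $\dots,U_3,U_2,U_1$, and the sample is the last output. The shift method therefore adds $N$ consecutive outputs of a single run. This run has no beginning, and we define it by coupling from the past [16].

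**A sampler for an event.** Fix $\rho\in(0,1)$ and positive probabilities $(q_j)_{j\ge0}$. Let $J_t$ be a function of $U_t$ with law $(q_j)$. The registers are numbers $b_0,b_1,\dots\in[0,1)$, and instruction $j$ is:
$$\text{output }\lfloor b_j+b_{j+1}\rfloor;\qquad b_{j+1}\leftarrow b_j+b_{j+1}\bmod1;\qquad b_j\leftarrow\rho .$$
Merging fractional masses in this way is related to pivotal sampling [9].

The registers $b_0,\dots,b_k$ are not influenced by the higher ones. By induction on $k$, they forget their initial values once the instructions $0,1,\dots,k$ have been executed in this order, whatever is executed in between.

Let $\tau_k$ be the first $n$ such that $J_1,\dots,J_n$ contains $k,k-1,\dots,0$ as a subsequence. It is a sum of independent geometric variables with means $1/q_k,\dots,1/q_0$. The final content $b_k$ of register $k$ is thus well defined and $\mathcal F_{\tau_k}$-measurable. Its content just before instruction $J_t$ is $b_k\circ\theta^t$.

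**Proposition 1.** *Put $T=1+\tau_{j+1}\circ\theta$ on $\{J_1=j\}$. The last output $F$ is the indicator of an event of $\mathcal F_T$ with probability $\rho$. Moreover $|S_N(F)|\le2\delta_N$, where $\delta_N$ is the number of distinct values among $J_1,\dots,J_N$.*

**Proof :** On $\{J_1=j\}$ we have $F=\lfloor b_j+b_{j+1}\rfloor\circ\theta$, which gives the measurability. Each instruction changes the total content of the registers by $\rho$ minus its output. Hence
$$\sum_{n<N}(F\circ\theta^n-\rho)=\sum_j(b_j\circ\theta^N-b_j). \tag{2}$$
At most $2\delta_N$ terms on the right are nonzero. Since $\mathbb E\delta_N\le\sum_j\min(1,Nq_j)=o(N)$, taking expectations gives $\mathbb EF=\rho$. ∎

**A sampler for a uniform point.** Fix $s\ge1$ and $0<\alpha<\frac12$. The Haar function of a dyadic interval equals $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $\mathcal H_j$ be the set of nonconstant products $h(x)=\prod_{i\le s}h_i(x_i)$ on $[0,1)^s$, in which each $h_i$ is $1$ or the Haar function of an interval of length $>2^{-j}$. These functions are centred and orthogonal, and
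$$\#\mathcal H_j<2^{js},\qquad \sum_{h\in\mathcal H_j}|h|\le W_j:=(j+1)^s .$$

Register $j\ge1$ now holds a finite list of $n_j$ points, and $Z_j(h)$ is the sum of $h$ over this list. We set $n_0=0$ and $Z_0=0$. Split $U_t$ into independent variables $I_t,J_t,V_t$, with $V_t$ uniform and
$$\mathbb P(I_t=j)=2^{-j},\qquad \mathbb P(J_t=j)=q_j:=(2^\alpha-1)2^{-\alpha j},\qquad j\ge1 .$$
An instruction $(I,J,V)$ has two stages.

- *Transfer.* Move all points of register $I$ to register $I+1$.
- *Emission.* Use $V$ to draw a point with density $1-W_J^{-1}\sum_{h\in\mathcal H_J}\operatorname{sgn}(Z_J(h))\,h$. Output this point and add it to register $J$.

The emission rule is the Haar strategy of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [10]. The transfers serve to give it a finite memory.

Let $\tau_k$ now be the first $n$ such that $I_1,\dots,I_n$ contains $k,\dots,1$ as a subsequence. As before, the final contents of registers $1,\dots,k$ are those obtained by starting empty with instruction $U_{\tau_k}$. In particular $\mathbb En_k\le\mathbb E\tau_k\le2^{k+1}$. Put $T=1+\tau_j\circ\theta$ on $\{J_1=j\}$.

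We call $(I_t,J_t)_{t\ge1}$ the *schedule*. A *period* of register $j$ is the stretch between two consecutive transfers with $I\in\{j-1,j\}$.

**Proposition 2.** *The last output $X$ is uniform on $[0,1)^s$ and $\mathcal F_T$-measurable, and $\mathbb P(T>n)=O(n^{-\alpha})$. Let $h\in\bigcup_k\mathcal H_k$ and $w=\int h^2$. Conditionally on the schedule, at every moment,*
$$\mathbb E\cosh(\lambda Z_j(h))\le\exp(2w\lambda^2n_j),\qquad0<\lambda\le1. \tag{3}$$
*Let $z_u$ be the value of $Z_j$ after $u$ emissions of register $j$ in one of its periods. If $h\in\mathcal H_j$, then conditionally on the schedule and on the state at the start of the period,*
$$\mathbb E\cosh(\lambda z_u(h))\le2+e^{-uw\lambda/(2W_j)}\cosh(\lambda z_0(h)),\qquad0<\lambda\le\frac1{4W_j}. \tag{4}$$

**Proof :** The measurability follows from the construction. Markov's inequality gives $\mathbb P(T>n)\le\sum_jq_j\min(1,2^{j+2}/n)=O(n^{-\alpha})$.

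Flipping one binary digit of one coordinate preserves Lebesgue measure and permutes the functions $\pm h$, $h\in\mathcal H_j$. It therefore commutes with the emission rule. Fix the schedule. By induction from an empty start, the registers are independent, and the law of each is invariant when a flip is applied to all its points. The law of $X$ is then invariant under all flips, hence uniform. Some flip changes $h$ into $-h$, so $Z_j(h)$ is symmetric.

An emission from register $j$ changes $z=Z_j(h)$ by some $\xi\in\{0,\pm1\}$. Given the current state, $\mathbb E\xi^2\le2w$ and $\mathbb E\xi=-1_{\{h\in\mathcal H_j\}}\operatorname{sgn}(z)w/W_j$. Using $\cosh\lambda-1\le\lambda^2$, $\sinh\lambda\ge\lambda$ and $|\sinh y|\ge\cosh y-1$, we get
$$\mathbb E\cosh\lambda(z+\xi)\le(1+2w\lambda^2)\cosh\lambda z-1_{\{h\in\mathcal H_j\}}\frac{w\lambda}{W_j}(\cosh\lambda z-1).$$
At a transfer, the expectations of the two hyperbolic cosines multiply, by independence and symmetry. This proves (3) by induction.

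Under the assumptions of (4), the right side above is at most $2+(1-\gamma)(\cosh\lambda z-2)$, with $\gamma=w\lambda/(2W_j)$. Iterating gives (4). ∎

## 3 ASYMPTOTIC RESULTS ON THE SHIFT.

The basic lower bound holds in any dimension. Let $(U_x)_{x\in\mathbb Z^d}$ be i.i.d., let $|x|$ be the maximum norm, and put $\mathcal G_r=\sigma(U_x:|x|\le r)$. A *stopping radius* is an almost surely finite stopping time $R\ge1$ of $(\mathcal G_r)$. Write $F_x=F((U_{x+y})_y)$ and
$$S_N(F)=\sum_{x\in[0,N)^d}(F_x-\mathbb EF),\qquad\sigma^2(F)=\liminf_N N^{-d}\,\mathbb ES_N(F)^2 .$$
After adding unused coordinates, the setting of the introduction is a special case, with $d=1$ and $R=T$.

For a finite set $B$, let $U_B=(U_x)_{x\in B}$ and $P_BF=\mathbb E(F\mid U_B)-\mathbb EF$. Disjoint sets give projections with orthogonal ranges, so
$$\operatorname{Var}S\ge\sum_i\|P_{B_i}S\|_1^2\qquad\text{for disjoint }B_i. \tag{5}$$
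For $L$ a power of two and $L\le\ell\le\infty$, we put $Q=[0,5L)^d$ and
$$\eta(L,\ell)=L^{d/2}\sum_{r\in\{L,2L,4L,\dots\},\ r\le\ell}r^{d/2}\,\mathbb P(R>r).$$
Except in Section 3.3, the constants $c,C>0$ in our estimates depend only on $d$.

**Proposition 3.** *There is $\gamma_d>0$ such that, if $A\in\mathcal G_R$, $\mathbb P(A)=\rho$, and $L$ is a power of two with $L^d\langle\rho\rangle\ge\frac14$, then*
$$L^{d/2}\sigma(1_A)+\eta(L,\infty)\ge\gamma_d .$$

We need two lemmas. The first says that the samples decided within distance $L$ must fluctuate, because a count is an integer. Testing a local rule on a torus of unsuitable size is a familiar device for local algorithms (see [11]). The second says that the remaining samples can cancel only a limited part of this fluctuation.

**Lemma 1.** *Let $G$ be integrable, integer valued and $\mathcal G_L$-measurable. If $\rho\in\mathbb R$ and $L^d\langle\rho\rangle\ge\frac14$, then*
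$$\Big\|\sum_xP_QG_x\Big\|_1\ge8^{-d}\big(2^{-d-2}-(9L)^d|\mathbb EG-\rho|\big).$$

**Proof :** Let $a\ge1$ be the least power of two with $a\langle\rho\rangle\ge\frac14$. Then $\langle a\rho\rangle\ge\frac14$, and $a=a_1\cdots a_d$ with integers $a_i\le L$. The alternating sum of the $2^d$ numbers $\rho\,n_1\cdots n_d$, with $n_i\in\{8L,8L+a_i\}$, equals $a\rho$. So one choice satisfies $\langle\rho\,n_1\cdots n_d\rangle\ge2^{-d-2}$.

Place i.i.d. variables on the torus $\mathbb T=\prod_i\mathbb Z/n_i\mathbb Z$. Let $\tilde G_x$ be $G$ evaluated on the window $x+[-L,L]^d$. It has the law of $G$, and $\Sigma=\sum_{x\in\mathbb T}\tilde G_x$ is an integer. Hence
$$\|\Sigma-\mathbb E\Sigma\|_1\ge\langle\mathbb E\Sigma\rangle\ge2^{-d-2}-(9L)^d|\mathbb EG-\rho|. \tag{6}$$

Cut each circle into three arcs of length $2L$ and one of length between $2L$ and $3L$. Give the sign $\varepsilon_I=-1$ to these four arcs, and $\varepsilon_I=1$ to the four unions of two consecutive arcs. An interval $\Gamma$ of $2L+1$ points lies in two consecutive arcs. Therefore, as formal sums of sets,
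$$\sum_I\varepsilon_I[\Gamma\cap I]=[\Gamma]-[\emptyset].$$
Take the product of these identities over the coordinates. Since $P_B\tilde G_x$ depends only on the intersection of $B$ with the window of $x$, and $P_\emptyset=0$, we obtain
$$\Sigma-\mathbb E\Sigma=\sum_B\pm P_B\Sigma ,$$
where $B$ runs over $8^d$ boxes with sides at most $5L$.

The lifts of such a box to $\mathbb Z^d$ are separated by gaps of at least $4L$, so a window meets at most one of them. Thus $P_B\Sigma$ has the law of $\sum_xP_{B'}G_x$, where $B'\subset Q$ is a box of the same shape. This sum is a conditional expectation of $\sum_xP_QG_x$, so its $L^1$ norm is no larger. Comparing with (6) proves the lemma. ∎

**Lemma 2.** *Let $A^1,\dots,A^K\in\mathcal G_R$ be disjoint and let $H^b=1_{A^b}1_{\{R>L\}}$. Then*
$$\sum_{b=1}^K\sum_{|x|\le\ell}\|P_QH^b_x\|_1\le C\sqrt{\log(K+1)}\;\eta(L,\ell).$$

**Proof :** We have $\|P_QH_x^b\|_1=\|P_{Q-x}H^b\|_1$. The sum over $b$ is always at most $2\mathbb P(R>L)$, which handles $|x|\le8L$.

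Next consider the sites with $8r<|x|\le16r$, where $r\in\{L,2L,\dots\}$. Split them into $(5L)^d$ classes modulo $5L$. Within a class the cubes $Q-x$ are disjoint and do not meet $[-r,r]^d$. Call them $Q_1,\dots,Q_\nu$; then $\nu\le C(r/L)^d$.

Let $Y=\sum_bbH^b$. Let $\iota_i$ be the mutual information of $Y$ and $U_{Q_i}$ under the conditional law given $\mathcal G_r$. Since $U_{Q_i}$ is independent of $\mathcal G_r$, the inequalities of Jensen and Pinsker give
$$\sum_b\|P_{Q_i}H^b\|_1\le\mathbb E\sum_b\big|\mathbb P(Y=b\mid\mathcal G_r,U_{Q_i})-\mathbb P(Y=b\mid\mathcal G_r)\big|\le\mathbb E\sqrt{2\iota_i}.$$

The $U_{Q_i}$ are conditionally independent. By the chain rule, $\sum_i\iota_i$ is therefore at most the entropy of the conditional law of $Y$. That entropy is at most $\log(K+1)$, and it vanishes on $\{R\le r\}$.

By Cauchy–Schwarz, one class contributes at most $\sqrt{2\nu\log(K+1)}\,\mathbb P(R>r)$. It remains to sum over the classes and over $r\le\ell$. ∎

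**Proof of Proposition 3 :** We may assume that $\eta=\eta(L,\infty)$ is finite. Write $F=1_A=G+H$ with $G=F1_{\{R\le L\}}$, so that $L^d|\mathbb EG-\rho|\le\eta$. By the two lemmas, the series $\Phi=\sum_xP_QF_x$ converges absolutely in $L^1$, and $\|\Phi\|_1\ge c-C\eta$.

Pack $[0,N)^d$ with $\lfloor N/5L\rfloor^d$ disjoint translates $Q_i$ of $Q$. By absolute convergence, $\|P_{Q_i}S_N(F)\|_1$ tends to $\|\Phi\|_1$ uniformly as the distance from $Q_i$ to the boundary grows. So (5) gives $\sigma(F)\ge(5L)^{-d/2}\|\Phi\|_1$. ∎

**Corollary 1.** *Let $A\in\mathcal G_R$ and $\mathbb P(A)=\rho\in(0,1)$. If $\limsup_r r^d\,\mathbb P(R>r)<\gamma_d/4$, then $\sigma(1_A)>0$. If $\mathbb ER^d\le m$, then $\sigma^2(1_A)\ge c\langle\rho\rangle e^{-Cm}$.*

**Proof :** Since $\sum_{k\ge0}2^{-kd/2}<4$, the first hypothesis gives $\eta(L,\infty)<\gamma_d$ for large $L$.

Under the second hypothesis, summing over powers of two,
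$$\sum_L\eta(L,\infty)\le4\sum_rr^d\,\mathbb P(R>r)\le8m.$$
The least $L_0$ allowed in Proposition 3 satisfies $L_0^d\le2^d/\langle\rho\rangle$. Some $L=2^kL_0$ with $0\le k\le16m/\gamma_d$ has $\eta(L,\infty)\le\gamma_d/2$. For this $L$ we get $\sigma^2(1_A)\ge\gamma_d^2L^{-d}/4$. ∎

**Remarks:**

1/ Let $F\in L^p(\mathcal G_R)$, $2\le p<\infty$, be integer valued with $\mathbb EF\notin\mathbb Z$. In Lemma 2 take $H=F1_{\{R>L\}}$ and use the conditional form of (5) instead of mutual information. A class then contributes at most
$$\sqrt\nu\;\mathbb E\big[1_{\{R>r\}}\mathbb E(F^2\mid\mathcal G_r)^{1/2}\big]\le\sqrt\nu\,\|F\|_p\,\mathbb P(R>r)^{1-1/p}.$$
Also $\mathbb E|H|\le\|F\|_p\mathbb P(R>L)^{1-1/p}$. So Proposition 3 holds for $F$, with $\|F\|_p\mathbb P(R>r)^{1-1/p}$ in place of $\mathbb P(R>r)$. Hence $\sigma(F)>0$ whenever $\mathbb ER^{dp/(p-1)}<\infty$.

2/ In particular, the assumption $\sigma^2>0$ in [2, Theorem 1] is automatic for a functional which, before centring, is integer valued with noninteger mean.

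### 3.1 Asymptotic Variance.

**Theorem 1.** *There are absolute constants $c_0,c,C>0$ with the following properties. Let $\rho\in(0,1)$.*

*(a) If $A\in\mathcal F_T$, $\mathbb P(A)=\rho$ and $\limsup_nn\,\mathbb P(T>n)<c_0$, then $\sigma^2(1_A)>0$. This holds in particular if $\mathbb ET<\infty$.*

*(b) For $m\ge1$, the infimum of $\sigma^2(1_A)$ over all pairs $(T,A)$ with $\mathbb ET\le m$, $A\in\mathcal F_T$ and $\mathbb P(A)=\rho$ satisfies (1).*

**Proof :** Corollary 1 gives (a) and the lower bound in (1). For $m<5$, the upper bound is achieved with $T=1$.

For $m\ge5$, let $k=\lfloor(m-5)/4\rfloor$. Use the first sampler with registers and instructions $0,\dots,k$ only, and $q_j$ proportional to $2^{-j}$. Modify instruction $k$: it outputs $1$ with probability $b_k$, using a fresh uniform variable, and then sets $b_k\leftarrow\rho$. We have
$$\mathbb ET\le1+\sum_{j\le k}\ \sum_{i\le\min(j+1,k)}\frac{q_j}{q_i}\le1+4(k+1)\le m .$$
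The balance (2) becomes
$$F-\rho=\sum_{j\le k}(b_j\circ\theta-b_j)+\xi,\qquad\xi=1_{\{J_1=k\}}(F-b_k\circ\theta).$$
Since $\mathbb E(\xi\mid U_2,U_3,\dots)=0$, we have $\mathbb EF=\rho$ and the variables $\xi\circ\theta^n$ are orthogonal. Thus $\sigma^2(F)=\mathbb E\xi^2\le q_k/4\le2^{-k-2}\le2^{-(m-1)/4}$. ∎

Part (a) gives the first line of Table 1, since $T=1$ achieves $M_N=O(\sqrt N)$.

### 3.2 Rate Of Convergence.

Call $\psi:[1,\infty)\to(0,\infty)$ a *regular heavy tail* if it is continuous and strictly decreasing to $0$, $x\psi(x)$ is nondecreasing, and $\psi(1)\ge100$. Let $\psi^*(N)$ be the number of iterations of $x\mapsto1/\psi(x)$ needed to bring $N$ to a value at most $1$. The last three lines of Table 1 give the order of $\psi^*$ in three examples.

**Theorem 2.** *Let $\psi$ be a regular heavy tail and let $\rho\in(0,1)$. Consider the pairs $(T,A)$ with $A\in\mathcal F_T$, $\mathbb P(A)=\rho$ and $\mathbb P(T>n)\le\psi(n)$ for all integers $n\ge1$.*

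*(a) Every such pair satisfies $\displaystyle\liminf_{N\to\infty}M_N(1_A)/\psi^*(N)\ge\frac1{50}$.*

*(b) Some such pair satisfies $M_N(1_A)\le4\psi^*(N)+6$ for all $N$ and, almost surely, $|S_N(1_A)|\le8\psi^*(N)$ for all large $N$.*

**Proof :** Let $g$ be the inverse function of $1/\psi$. Then $g(y)\ge100y$ for $y\ge\frac1{100}$. With $x_0=1$ and $x_{j+1}=g(x_j)$, we have $\psi^*(N)=\min\{j:x_j\ge N\}$.

*(a)* Let $\mu(x)=\mathbb E\max_{0\le n\le x}S_n$. We show that $\mu$ gains a fixed amount every three scales. This plan is in the spirit of Schmidt [17], and we use the identity for the maximum of two variables as Dekking and Host [8] do.

Fix an integer $a\ge1$ with $\langle a\rho\rangle\ge\frac14$. Put $N=\lfloor x_j\rfloor$, $\ell=\lceil x_{j+2}\rceil$ and
$$Y=\max_{0\le n\le N}S_n,\qquad Y_t=\max_{t\le n\le t+N}S_n=S_t+Y\circ\theta^t .$$
Let $Y'=Y$ if $T\circ\theta^n\le\ell$ for all $n<N$, and $Y'=0$ otherwise. Then $Y'$ is $\mathcal F_{N+\ell}$-measurable, and
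$$\mathbb P(Y'\ne Y)\le x_j\psi(x_{j+2})=x_j/x_{j+1}\le\tfrac1{100}.$$
Since $S_t+t\rho$ is an integer,
$$\mathbb E|Y_t-Y|\ge\mathbb E\langle Y\circ\theta^t-Y'-t\rho\rangle-\tfrac1{200}.$$

By independence, the law of $Y\circ\theta^t-Y'$ is the same for all $t\ge N+\ell$. Moreover $\langle y\rangle+\langle y-a\rho\rangle\ge\frac14$ for every $y$. So one of the values $t=N+\ell$ and $t=N+\ell+a$ gives $\mathbb E|Y_t-Y|\ge\frac18-\frac1{200}=\frac3{25}$.

For large $j$ we have $t+N\le x_{j+3}$. As $\mathbb EY_t=\mathbb EY$, it follows that
$$\mu(x_{j+3})\ge\mathbb E\max(Y,Y_t)=\mathbb EY+\tfrac12\mathbb E|Y_t-Y|\ge\mu(x_j)+\tfrac3{50}.$$
Since $\mu$ is nondecreasing and $M_N\ge\mu(N)$, this proves (a).

*(b)* Put $L_0=1$ and $L_{j+1}=g(L_j/10)$. Then $L_{j+1}\ge10L_j$ and $L_{j+2}\ge g(L_j)$, so $L_{2j}\ge x_j$. Apply Proposition 1 with $q_j$ proportional to $1/L_j$. Then
$$\frac9{10L_j}\le q_j\le\frac1{L_j}=\frac{\psi(L_{j+1})}{10}.$$
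Given $J_1=j$, the $L^2$ norm of $T$ is at most $1+\sqrt2\sum_{i\le j+1}1/q_i\le2L_{j+1}$. Therefore
$$\mathbb P(T>n)\le\frac1{10}\sum_{j\ge1}\psi(L_j)\min\Big(1,\frac{4L_j^2}{n^2}\Big).$$
The numbers $\psi(L_j)$ decrease geometrically, so the terms with $L_j>n$ sum to at most $2\psi(n)$. For the other terms $L_j\psi(L_j)\le n\psi(n)$, so they sum to at most $8\psi(n)$. Thus $\mathbb P(T>n)\le\psi(n)$.

Let $k=2\psi^*(N)$, so that $L_k\ge N$. Then $\delta_N\le k+\#\{t\le N:J_t\ge k\}$. The last count is binomial with mean at most $2$, so its $L^2$ norm is below $3$. Hence $M_N\le2k+6$.

Finally, $\sum_jq_jL_{\lfloor j/2\rfloor}<\infty$. By Borel–Cantelli, only finitely many values $j$ occur among the first $L_{\lfloor j/2\rfloor}$ instructions. So for large $N$ no value $j\ge2k$ occurs among $J_1,\dots,J_N$, and $|S_N|\le4k$. ∎

### 3.3 Discrepancy.

For $X$ uniform on $[0,1)^s$, put
$$D_N=\sup_{a\in[0,1]^s}\big|S_N(1_{\{X\in[0,a_1)\times\dots\times[0,a_s)\}})\big|.$$
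By the Koksma–Hlawka inequality, $D_N/N$ controls the error of the shift method for all functions of $X$ with bounded Hardy–Krause variation. In this part, constants may depend on $s$, on $\alpha$ and on the tail bound.

**Theorem 3.** *Let $s\ge1$, and consider $\mathcal F_T$-measurable variables $X$ uniform on $[0,1)^s$.*

*(a) If $\mathbb E\sqrt T<\infty$, then $\liminf_N\mathbb ED_N^2/N>0$.*

*(b) If $0<\alpha<\frac12$ and $\mathbb P(T>n)=O(n^{-\alpha})$, then $\mathbb ED_N\ge cN^\alpha/\log N$ for large $N$.*

*(c) For $0<\alpha<\frac12$, the second sampler of Section 2 has $\mathbb P(T>n)=O(n^{-\alpha})$ and $\mathbb ED_N\le CN^\alpha(\log N)^{3s+3}$ for $N\ge2$.*

Part (c) requires estimates on the registers. Fix $k\ge1$ and write $\|Z\|=\max_{h\in\mathcal H_k}|Z(h)|$.

**Lemma 3.** *For every $j$ we have $\mathbb E\|Z_j\|\le y_j:=Ckj\,W_j2^{\alpha j}$. If $j\ge k$, $u\ge0$ and $r\ge1$, then with the notation and conditioning of (4),*
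$$\mathbb E\|z_{u+r}-z_u\|\le CW_j\Big(k+\|z_0\|\min\Big(1,\frac r{u+1}\Big)\Big). \tag{7}$$

**Proof :** We repeatedly use, for variables indexed by a subset of $\mathcal H_k$, the bound
$$\mathbb E\max_hY_h\le\lambda^{-1}\big(Ck+\max_h\log\mathbb Ee^{\lambda Y_h}\big). \tag{8}$$

Let $t$ be the first index with $I_t\in\{j-1,j\}$. This transfer opens the current period of register $j$. Let $n$ be the number of its points just after the transfer, and $v$ the number of its emissions since then.

The variable $v$ dominates a geometric variable on $\{0,1,\dots\}$ whose parameter $\pi$ lies between $2^{-j}$ and $3\cdot2^{-j}/q_j$. Hence
$$\mathbb E\frac1{v+1}\le\pi\Big(1+\log\frac1\pi\Big)\le\frac{Cj2^{-j}}{q_j}. \tag{9}$$
The state before the transfer is a function of $\theta^tU$. It therefore has the stationary law and is independent of $v$. Since $n\le(n_{j-1}+n_j)\circ\theta^t$, we get $\mathbb E[n/(v+1)]\le Cj2^{\alpha j}$.

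Condition on the schedule and take $\lambda=(v+1)/(4W_j(n+v+1))$. For $h\in\mathcal H_j$, apply (3) at the start of the period and then (4):
$$\mathbb E\cosh\lambda Z_j(h)\le2+\exp\Big(2w\lambda^2n-\frac{vw\lambda}{2W_j}\Big)\le4 .$$
By (8), these functions contribute at most $CkW_j(1+n/(v+1))$ to the conditional mean of $\|Z_j\|$. For $h\notin\mathcal H_j$ we have $w\le2^{-j}$. By (3) and (8) with $\lambda=1$, these contribute at most $Ck+2^{1-j}n_j$. Averaging over the schedule proves the first claim.

For (7), take $\lambda=1/(4W_j)$ in (4). This gives
$$\mathbb Ee^{\lambda|z_u(h)|}\le6\exp\Big(\lambda\Big(\|z_0\|-\frac{uw}{2W_j}\Big)_+\Big). \tag{10}$$
Hence $\mathbb E\|z_u\|\le\|z_0\|+CkW_j$ for all $u$, which proves (7) when $r>u$.

Suppose now that $1\le r\le u$. By (10), the functions with $uw\ge2W_j\|z_0\|$ contribute at most $CkW_j$. For any other $h$, the increment is bounded by the number $Y_h$ of the $r$ points that fall in the support of $h$. The emission densities are at most $2$, so
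$$\log\mathbb Ee^{Y_h}\le4wr\le8W_j\|z_0\|r/u .$$
A last use of (8) gives (7). ∎

**Proof of Theorem 3 :** *Lower bounds.* Let $L\ge2$ be a power of two and let $N\ge14L$. Let $A^b$ be the event that the first coordinate of $X$ lies in $[\frac{b-1}L,\frac bL)$. Put $S^b=S_N(1_{A^b})$, so that $|S^b|\le2D_N$.

Choose $\nu\ge N/(10L)$ disjoint intervals $Q_i\subset[L,N-L)$ of length $5L$. Apply Lemma 1 to each $1_{A^b}1_{\{T\le L\}}$ with $\rho=1/L$, and Lemma 2 with $K=L$. For every $i$ this gives
$$\frac1L\sum_{b=1}^L\|P_{Q_i}S^b\|_1\ge\frac1{64}-C\sqrt{\log L}\;\frac{\eta(L,N)}L . \tag{11}$$

In case (a), $\eta(L,N)/L\le4L^{-1/2}\,\mathbb E\sqrt T$. A fixed large $L$ makes the right side of (11) at least $\frac1{128}$. Then (5) and Cauchy–Schwarz give $4\mathbb ED_N^2\ge\nu/128^2$.

In case (b), $\eta(L,N)/L\le CL^{-1/2}N^{1/2-\alpha}$. Take $L$ between $C'N^{1-2\alpha}\log N$ and twice this number, with $C'$ large. For large $N$, the right side of (11) is again at least $\frac1{128}$.

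For a given $b$, let $\varepsilon_i$ be the sign of $P_{Q_i}S^b$ and let $Y=\sum_i(\varepsilon_i-\mathbb E\varepsilon_i)$. The $\varepsilon_i$ are independent, so Hoeffding's inequality gives $\mathbb P(|Y|>2\sqrt{\nu\log N})\le2N^{-2}$. Since $|S^bY|\le2N\nu$,
$$\sum_i\|P_{Q_i}S^b\|_1=\mathbb E(S^bY)\le4\sqrt{\nu\log N}\;\mathbb ED_N+\frac{4\nu}N .$$
Averaging over $b$ and using (11), we obtain $\mathbb ED_N\ge c\sqrt{\nu/\log N}\ge cN^\alpha/\log N$.

*Upper bound.* Let $k=\lceil\log_2N\rceil$. Let $E_j(h)$ be the sum of $h$ over the points emitted by register $j$ during the instructions $U_N,\dots,U_1$. For the first $k$ registers,
$$\sum_{j\le k}E_j=\sum_{j\le k}(Z_j-Z_j\circ\theta^N)+\sum_{t\le N}1_{\{I_t=k\}}Z_k\circ\theta^t .$$
By Lemma 3, the mean norm of this sum is at most $2\sum_{j\le k}y_j+y_k\le Ck^{s+2}N^\alpha$.

For $j>k$, we apply (7) to each period. A period opens at a given $t\le N$ with probability at most $3\cdot2^{-j}$. In that case $\|z_0\|\le(\|Z_{j-1}\|+\|Z_j\|)\circ\theta^t$, and this bound is independent of $I_t$. These periods therefore contribute at most $CW_jN2^{-j}y_j$.

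There remains the period already in progress. For it, $u=v\circ\theta^N$ and $r\le\#\{t\le N:J_t=j\}$. This count, the variable $u$, and the state before the opening transfer are independent. The period contributes nothing if $r=0$. Using (7) and (9), we find altogether
$$\mathbb E\|E_j\|\le CW_j\big(k\min(1,Nq_j)+jN2^{-j}y_j\big).$$
The sum over $j>k$ is at most $Ck^{2s+3}N^\alpha$.

If all the $a_i$ are multiples of $2^{-k}$, the centred indicator of $\prod_i[0,a_i)$ is a combination of at most $(k+1)^s$ elements of $\mathcal H_k$, with coefficients bounded by $1$. Any other such box lies between two of these whose volumes differ by at most $s2^{-k}$. Hence $D_N\le(k+1)^s\|\sum_jE_j\|+s$, and (c) follows. ∎

**Remark:** For $\alpha\ge\frac12$, part (b) applies with every exponent below $\frac12$, while independent sampling gives $\mathbb ED_N=O(\sqrt N)$. The optimal exponent is thus $\min(\alpha,\frac12)$ for all $\alpha>0$ and all $s$.

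## 4 ILLUSTRATION ON RANDOM FIELDS.

A stationary field on $\mathbb Z^d$ is a *finitary factor* of an i.i.d. field, with coding radius $R$, if it has the law of $(F_x)$ for some $\mathcal G_R$-measurable $F$. It is *hyperuniform* if the variance of its sum over $[0,N)^d$ is $o(N^d)$.

Van den Berg and Steif [4] showed that the large fluctuations of the critical Ising model rule out $\mathbb ER^d<\infty$. Klatt, Last, Lotz and Yogeshwaran [13] showed that sufficiently mixing transports of a Poisson process cannot make it hyperuniform. For binary fields, we find that small fluctuations obstruct every coding with finite expected volume.

**Theorem 4.** *Let $\rho\in(0,1)$.*

*(a) For $d\ge1$, every finitary coding of a hyperuniform $\{0,1\}$-valued field of density $\rho$ satisfies $\limsup_rr^d\,\mathbb P(R>r)\ge\gamma_d/4$. In particular $\mathbb ER^d=\infty$.*

*(b) For $d\ge2$, there is such a field with $\mathbb P(R>r)\le Cr^{-d}$ and $\mathbb ES_N^2\le CN^{d-1}$.*

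**Proof :** Part (a) is Corollary 1.

For (b), give each site independent uniform labels $V^1_x,V^2_x,\dots$ Send $x$ to the site with the largest label $V^j$ within distance $2^j$ of $x$. The fibres of this map are the *cells* of level $j$. They have diameter at most $2^{j+1}$.

Let $B$ be a cube of side $2^j$. Every site of $B$ is sent to a site of the concentric cube of side $3\cdot2^j$ whose label is at least $\max_BV^j$. List the sites of this larger cube by decreasing label. Until one of them falls in $B$, each has conditional probability at least $3^{-d}$ of doing so. The number of cells meeting $B$ is therefore dominated by a geometric variable with parameter $3^{-d}$.

At first, every site is active and has mass $\rho$. At stage $j$, consider a cell with $k\ge1$ active sites, of total mass $\mu<k$, and order these sites lexicographically. The last one receives the fractional part of $\mu$ and stays active. The first $\lfloor\mu\rfloor$ receive mass $1$, the others receive mass $0$, and all of these become inactive.

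After stage $j$, the number of active sites in a cube of side $2^j$ has $L^2$ norm at most $C$. By induction, the state of a site then depends only on the labels within distance $2^{j+2}$. Let $F$ be the final mass of the origin, and put $R=2^{j+2}$ if the origin becomes inactive at stage $j$. It is still active after stage $j$ with probability at most $C2^{-jd}$, so $\mathbb P(R>r)\le Cr^{-d}$.

Let $\Delta_j$ be the change of total mass in $[0,N)^d$ at stage $j$, where $2^j\le N$. Only cells crossing the boundary contribute. Group their sites in $[0,N)^d$ into at most $C(N2^{-j})^{d-1}$ cubes of side $2^j$. Each cube gives a term of $L^2$ norm at most $C$, independent of all but $C$ of the others. Hence
$$|\mathbb E\Delta_j|+\operatorname{Var}\Delta_j\le C(N2^{-j})^{d-1}.$$
Letting $N\to\infty$ shows that each stage preserves the mean mass, so $\mathbb EF=\rho$. The stages with $2^j>N$ alter only the sites that are still active, whose number in $[0,N)^d$ is bounded in $L^2$. Summing standard deviations gives $\|S_N\|_2\le CN^{(d-1)/2}$. ∎

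For $d=1$, the order $r^{-d}$ is attained in Theorem 2.

**Examples :**

- Let $E$ be a subset of $\mathbb R^d/\mathbb Z^d$ with $0<|E|<1$. The determinantal process on $\mathbb Z^d$ with kernel $\widehat{1_E}(x-y)$ is isomorphic to an i.i.d. field [15]. Its covariances sum to zero by Parseval's identity. So it has no finitary coding with $\mathbb ER^d<\infty$. This includes the discrete sine process.
- The Ginibre process is hyperuniform, and its counts have moments of all orders. Count its points in the squares of a grid whose mean count is not an integer, and apply Remark 1/. It follows that no translation-equivariant finitary coding from a Poisson process has $\mathbb ER^{2+\varepsilon}<\infty$ for any $\varepsilon>0$, although the correlations decay at a Gaussian rate.

## 5 CONCLUSION.

With an integrable stopping time, no way of programming a simulation lets the shift method compute a nontrivial probability faster than $N^{-1/2}$ in mean square. Halász's phenomenon appears at tails of order $1/n$, and for regular heavy tails its size is $\psi^*(N)$ up to absolute constants. A better rate uniformly over the boxes of a cube requires $\mathbb E\sqrt T=\infty$.

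These results concern the error after $N$ samples. They do not claim a saving of computing time, and the first sampler takes $\rho$ as an input. The critical constant between $c_0$ and $100$, the exact exponential rate in (1), and the logarithmic factors in Theorem 3 remain to be determined.

## REFERENCES

[1] M. Aizenman, S. Goldstein, J. L. Lebowitz : Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems, *J. Stat. Phys.*, 103, 601-618, 2001.

[2] M. Ben Alaya : On the simulation of expectations of random variables depending on a stopping time, *Stochastic Anal. Appl.*, 11, 133-153, 1993.

[3] M. Ben Alaya, G. Pagès : Rate of convergence for computing expectations of stopping functionals of an α-mixing process, *Adv. Appl. Probab.*, 30, 425-448, 1998.

[4] J. van den Berg, J. E. Steif : On the existence and nonexistence of finitary codings for a class of random fields, *Ann. Probab.*, 27, 1501-1522, 1999.

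[5] N. Bouleau : On numerical integration by the shift and application to Wiener space, *Acta Appl. Math.*, 25, 1991; arXiv:math/0610560.

[6] R. Briceño, Z. Kosloff, N. Paviato : Central limit theorems for finitary factors of iid processes, arXiv:2609.35332, 2026.

[7] J.-R. Chazottes, S. Gallo, D. Takahashi : Finitary coding and Gaussian concentration for random fields, arXiv:2602.14618, 2026.

[8] F. M. Dekking, B. Host : Limit distributions for minimal displacement of branching random walks, *Probab. Theory Related Fields*, 90, 403-426, 1991.

[9] J.-C. Deville, Y. Tillé : Unequal probability sampling without replacement through a splitting method, *Biometrika*, 85, 89-101, 1998.

[10] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas : The power of online thinning in reducing discrepancy, *Probab. Theory Related Fields*, 174, 2019; arXiv:1608.02895.

[11] J. Grebík, V. Rozhoň : Local problems on grids from the perspective of distributed algorithms, finitary factors, and descriptive combinatorics, *Adv. Math.*, 431, 2023.

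[12] G. Halász : Remarks on the remainder in Birkhoff's ergodic theorem, *Acta Math. Acad. Sci. Hungar.*, 28, 389-395, 1976.

[13] M. A. Klatt, G. Last, L. Lotz, D. Yogeshwaran : Invariant transports of stationary random measures: asymptotic variance, hyperuniformity, and examples, arXiv:2506.05907, 2025.

[14] U. Krengel : *Ergodic Theorems*, de Gruyter, Berlin, 1985.

[15] R. Lyons, J. E. Steif : Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination, *Duke Math. J.*, 120, 515-575, 2003.

[16] J. G. Propp, D. B. Wilson : Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms*, 9, 223-252, 1996.

[17] W. M. Schmidt : Irregularities of distribution VII, *Acta Arith.*, 21, 45-50, 1972.
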